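# A Short Convergence Proof for Distributed Stochastic Subgradient-based Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short, self-contained proof that the distributed projected stochastic subgradient method has expected error $O(\ln T/T)$ at each agent's time average. The local costs are strongly convex on a compact convex set, the stochastic subgradients are unbiased with bounded second moments, and the time-varying network is uniformly jointly connected, with doubly stochastic weights whose diagonal and nonzero entries are bounded below. This is the setting assumed by Wang, Lin and Hong for support vector machines. The proof of the rate uses no products of weight matrices and no prior consensus estimate. It keeps a negative term that is usually discarded and uses it to cancel the disagreement between agents.

**Key Words:** Distributed optimization, support vector machine, stochastic subgradient, switching topology, convergence rate.

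## 1 Introduction

When the training data of a support vector machine (SVM) are spread over a network, the agents must learn a common classifier by talking only to their neighbours. For a fixed network, [2] did this with the alternating direction method of multipliers. Wang, Lin and Hong [1] allowed switching links and used a stochastic subgradient method, a class of algorithms going back to [4, 5]. Nonlinear classifiers were treated in [3].

For strongly convex costs, the standard rate of such methods with uniform time averaging is $O(\ln T/T)$ [6, 7, 8]. The simplest proof I know for switching networks is that of [8, Theorem 1]. Written out in full, it has three stages:

1. Products of the weight matrices are shown to converge geometrically, which is a theorem in its own right [9, 10].
2. The iterates and their network mean are expanded through these products, and the resulting sums are estimated to bound the disagreement.
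3. That bound is inserted into a one-step inequality, which is telescoped.

The recent last-iterate analysis [11], for fixed networks, also begins by unrolling a consensus recursion. Direct Lyapunov arguments on switching networks are known for other algorithms, such as dual gradient methods [12] and gradient tracking [13].

The purpose of this note is to remove the first two stages. Its contributions are:

- **A shorter proof of the rate.** The one-step inequality contains the squared edge lengths of a graph whose vertices are (agent, time) pairs. This graph is connected, so those lengths control the disagreement. Completing a square then proves the rate (Theorem 2).
- **Consensus, variants and constants.** The same two lemmas give consensus (Theorem 1). The argument covers the usual orderings of the update, and an optional refinement makes the constant linear in the connectivity period.

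The ingredients are classical. Lemma 1 is a three-point inequality as in [15], and Lemma 2 is the path argument for Poincaré inequalities [16]. The telescoping step size is from [17]. The loss of squared distance under averaging drives the consensus analysis of [10], and a related quadratic penalty appears for fixed symmetric weights in [14]. What I have not seen elsewhere is the use of this loss inside the optimality inequality to dispense with the mixing theorem for this algorithm.

**Relation to the statement in [1].** The copy of [1] available to me contains the problem, the assumptions and the definition of the output, but ends before the algorithm listing and the theorems. I have therefore reconstructed the main theorem as the $O(\ln T/T)$ bound that is standard under those assumptions [7, 8], and I prove it for four orderings of the update. I cannot compare my constants with those of [1].

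Section 2 sets up the problem, and Section 3 gives the algorithm and the proofs. Section 4 treats variants and scalability. Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Let $\Omega\subset\mathbf R^{p+1}$ be nonempty, compact and convex. The Euclidean projection $P_\Omega$ is nonexpansive and satisfies

$$\langle z-P_\Omega(z),\,u-P_\Omega(z)\rangle\le 0,\qquad u\in\Omega. \tag{1}$$

A function $f$ with subgradients $\nabla f$ is $\sigma$-strongly convex on $\Omega$ if

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac\sigma2\|x-y\|^2,\qquad x,y\in\Omega. \tag{2}$$

The agents form the set $\mathcal M=\{1,\dots,M\}$. We write $(q,i)\in\mathcal E(t)$ if agent $i$ hears agent $q$ at time $t$. The weight that $i$ gives to $q$ is $a_i^q(t)$, and $A(t)=[a_i^q(t)]$.

**Assumption 1.** *There are $v>0$ and an integer $B\ge1$ such that, for all $t\ge1$:*

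*(a) $A(t)$ is doubly stochastic.*

*(b) $a_i^q(t)\ge v$ if $q=i$ or $(q,i)\in\mathcal E(t)$, and $a_i^q(t)=0$ otherwise.*

*(c) The graph $(\mathcal M,\mathcal E(t)\cup\dots\cup\mathcal E(t+B-1))$ is strongly connected.*

### 2.2 Formulation

The agents solve

$$\min_{\xi\in\Omega}F(\xi)=\sum_{i=1}^M F_i(\xi),$$

where only agent $i$ has access to $F_i$.

**Assumption 2.** *Each $F_i$ satisfies (2) with $\sigma>0$. At any $\xi\in\Omega$, agent $i$ can sample a vector $g$ which, conditionally on the past, has mean $\nabla F_i(\xi)$ and satisfies $\mathbb E\|g\|^2\le G^2$.*

It follows that $\|\nabla F_i\|\le G$, so $F_i$ is $G$-Lipschitz on $\Omega$. Let $\xi^*$ minimize $F$ on $\Omega$, and put $F^*=F(\xi^*)$.

In the SVM problem of [1], $\Omega$ is the ball of radius $R$ about the origin and $\xi=[w^\top,b]^\top$. Agent $i$ holds vectors $X_{ij}=[x_{ij}^\top,1]^\top$ with labels $y_{ij}=\pm1$ and given slacks $c_{ij}$, and

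$$F_i(\xi)=\frac12\|w\|^2+\frac{\lambda}{N_i}\sum_{j=1}^{N_i}\max\{1-c_{ij}-y_{ij}\xi^\top X_{ij},\,0\}. \tag{3}$$

Sampling one index $j$ uniformly gives an unbiased subgradient of norm at most $G=R+\lambda\max_{i,j}\|X_{ij}\|$.

**Remark 1.** Strong convexity is assumed in [1, Remark 1]. Strictly speaking, (3) does not have this property, because it is piecewise linear in $b$. It does, with $\sigma=1$, if the bias is omitted or $b^2/2$ is added. Remark 3 gives a rate for (3) exactly as written. The lower bound $\iota$ on subgradients assumed in [1] is not needed here.

## 3 Distributed Stochastic Subgradient Algorithm and Its Convergence

**Algorithm 1.** Start from arbitrary $\xi_i(1)\in\Omega$ and let $\alpha(t)=1/(\sigma t)$. At time $t$, agent $i$ samples a stochastic subgradient $g_i(t)$ of $F_i$ at $\xi_i(t)$ and sets

$$z_i(t)=\sum_q a_i^q(t)\xi_q(t),\qquad \xi_i(t+1)=P_\Omega\big(z_i(t)-\alpha(t)g_i(t)\big).$$

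As in [1], its output is $\tilde\xi_i(T)=P_\Omega(\hat\xi_i(T))$, where $\hat\xi_i(T)=\frac1T\sum_{t=1}^T\xi_i(t)$. Here $\tilde\xi_i(T)=\hat\xi_i(T)$, since $\Omega$ is convex.

We want to bound the optimality gap and the disagreement,

$$e(t)=\max_k F(\xi_k(t))-F^*,\qquad d(t)=\max_{i,q}\|\xi_i(t)-\xi_q(t)\|.$$

To do so, define

$$V_u(t)=\sum_i\|\xi_i(t)-u\|^2,\qquad D(t)=\sum_{i,q}a_i^q(t)\|\xi_i(t+1)-\xi_q(t)\|^2 .$$

**Lemma 1.** *Under Assumption 1, for every $u\in\Omega$,*

$$V_u(t+1)+D(t)\le V_u(t)+2\alpha(t)\sum_i\langle g_i(t),\,u-\xi_i(t+1)\rangle .$$

*Proof.* Write $x=\xi_i(t+1)$. By (1),

$$\sum_q a_i^q(t)\,\langle \xi_q(t)-x,\,u-x\rangle\le\alpha(t)\langle g_i(t),\,u-x\rangle .$$

Substitute $2\langle \xi_q(t)-x,u-x\rangle=\|x-u\|^2+\|x-\xi_q(t)\|^2-\|\xi_q(t)-u\|^2$. Then sum over $i$, using that the rows and columns of $A(t)$ sum to one. ∎

Split time into blocks $I_s=\{s,\dots,s+B-1\}$. From now on, $s$ ranges over $1,B+1,2B+1,\dots$. Let $\delta_s$ be the diameter of the set $\{\xi_i(t): i\in\mathcal M,\ s\le t\le s+B\}$.

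**Lemma 2.** *Under Assumption 1, $\ \delta_s^2\le K\sum_{t\in I_s}D(t)$, where $K=2MB/v$.*

*Proof.* On the vertex set $\mathcal M\times\{s,\dots,s+B\}$, join $(q,t)$ and $(i,t+1)$ by an undirected edge whenever $a_i^q(t)>0$. Give this edge the length $\|\xi_i(t+1)-\xi_q(t)\|$. The squared lengths sum to at most $v^{-1}\sum_{t\in I_s}D(t)$.

The diagonal weights link all copies of each agent, so the graph is connected by Assumption 1(c). Any two vertices are therefore joined by a path of fewer than $M(B+1)\le2MB$ distinct edges. Apply the triangle and Cauchy–Schwarz inequalities along this path. ∎

Finally, put $\gamma_s=\sum_{t\in I_s}\sum_i\|g_i(t)\|$. This sum has $MB$ terms, so $\mathbb E\gamma_s^2\le(MBG)^2$.

We record consensus first. The proof of the rate in Theorem 2 does not use it.

**Theorem 1 (consensus).** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\,d(t)^2=O(t^{-2})$, and $d(t)\to0$ almost surely.*

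*Proof.* Let $W(t)=\min_uV_u(t)$. Sum Lemma 1 over $I_s$, taking for $u$ the mean of the $\xi_i(s)$, which attains $W(s)$. This point is within $\delta_s$ of every iterate involved, so Lemma 2 gives

$$W(s+B)+\frac{\delta_s^2}{K}\le W(s)+2\alpha(s)\gamma_s\delta_s\le W(s)+\frac{\delta_s^2}{2K}+2K\alpha(s)^2\gamma_s^2. \tag{4}$$

Since $W(s)\le M\delta_s^2$, the numbers $w_m=\mathbb EW((m-1)B+1)$ satisfy $w_{m+1}\le(1-\frac1{2KM})w_m+O(m^{-2})$. Hence $w_m=O(m^{-2})$, and (4) gives $\mathbb E\delta_s^2=O(s^{-2})$. As $d(t)\le\delta_s$ on $I_s$, the first claim follows. The second follows from $\sum_t\mathbb E\,d(t)^2<\infty$. ∎

**Theorem 2 (convergence rate).** *Under Assumptions 1 and 2, let $C=9M^3B^2G^2/(v\sigma)$. For every $T\ge1$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\mathbb E\big[e(t)+MG\,d(t)\big]\le C(B+\ln T). \tag{5}$$

*In particular, for all agents $i$ and $q$,*

$$\mathbb E\big[F(\tilde\xi_i(T))-F^*\big]+MG\,\mathbb E\|\tilde\xi_i(T)-\tilde\xi_q(T)\|\le \frac{C(B+\ln T)}{T}. \tag{6}$$

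*Proof.* Write $V=V_{\xi^*}$ and let $t\in I_s$. Since $\|\xi_i(t)-\xi_i(t+1)\|\le\delta_s$, Lemma 1 gives

$$\sum_i\langle g_i(t),\xi_i(t)-\xi^*\rangle\le\frac{\sigma t}{2}\big(V(t)-V(t+1)-D(t)\big)+\delta_s\sum_i\|g_i(t)\|. \tag{7}$$

The point $\xi_i(t)$ is determined before $g_i(t)$ is sampled. In the expectation of the left side we may therefore replace $g_i(t)$ by $\nabla F_i(\xi_i(t))$. Apply (2), and then the bound $F_i(\xi_i(t))\ge F_i(\xi_k(t))-G\delta_s$, which holds for every $k$. This gives

$$\mathbb E\sum_i\langle g_i(t),\xi_i(t)-\xi^*\rangle\ge\mathbb E\Big[e(t)-MG\delta_s+\frac\sigma2V(t)\Big]. \tag{8}$$

Put $U(t)=\frac\sigma2(t-1)\,\mathbb EV(t)$ and $\Gamma_s=\gamma_s+2MBG$. Combine (7) and (8), add $MG\,d(t)\le MG\delta_s$, and sum over the block, where $t\ge s$:

$$\sum_{t\in I_s}\mathbb E\big[e(t)+MG\,d(t)\big]\le U(s)-U(s+B)+\mathbb E\Big[\Gamma_s\delta_s-\frac{\sigma s}{2}\sum_{t\in I_s}D(t)\Big]. \tag{9}$$

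By Lemma 2, on every sample path the last bracket is at most

$$\Gamma_s\delta_s-\frac{\sigma s}{2K}\delta_s^2\le\frac{K\,\Gamma_s^2}{2\sigma s}.$$

Since $\mathbb E\Gamma_s^2\le(3MBG)^2$, its expectation is at most $CB/s$.

Now sum (9) over the blocks with $s\le T$. These cover $\{1,\dots,T\}$, and all terms on the left are nonnegative. The terms in $U$ telescope, with $U(1)=0$ and $U\ge0$. Also $B/s\le\int_{s-B}^s dx/x$ for $s>1$, so $\sum_{s\le T}B/s\le B+\ln T$. This proves (5). Inequality (6) follows by convexity of $F$ and of the norm. ∎

**Remark 2.** Strong convexity gives $F(\xi)-F^*\ge\frac{M\sigma}2\|\xi-\xi^*\|^2$ on $\Omega$. Hence also $\mathbb E\|\tilde\xi_i(T)-\xi^*\|^2\le 2C(B+\ln T)/(M\sigma T)$.

**Remark 3 (other step sizes).** Allow $\sigma\ge0$ and any positive nonincreasing $\alpha(t)$. Replacing $\sigma t$ by $1/\alpha(t)$ in (7), the same proof bounds the left side of (5) by

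$$\frac12\sum_{t=1}^{B\lceil T/B\rceil}\Big(\frac1{\alpha(t)}-\frac1{\alpha(t-1)}-\sigma\Big)\mathbb EV(t)+\frac{9M^3B^3G^2}{v}\sum_{s\le T}\alpha(s),$$

where $1/\alpha(0)=0$. For (3) with its unregularized bias, take $\sigma=0$ and $\alpha(t)=t^{-1/2}$. Since $V\le4MR^2$, the expected error of the output is $O(T^{-1/2})$.

## 4 Variants and Scalability

Nothing in this section is needed for Theorems 1 and 2. We use two simple facts. First, taking the convex hull of a set does not change its diameter. Second, adding (2) to the same inequality with $x$ and $y$ exchanged gives

$$\sigma\operatorname{diam}\Omega\le2G. \tag{10}$$

### 4.1 Order of the operations

**Proposition 1.** *Under Assumptions 1 and 2, Theorems 1 and 2 hold for each of the following modifications of Algorithm 1.*

*(a) $g_i(t)$ is sampled at $z_i(t)$. Here the factor $9$ in $C$ becomes $25$.*

*(b) $\xi_i(t+1)=P_\Omega\big(\sum_qa_i^q(t)[\xi_q(t)-\alpha(t)g_q(t)]\big)$. Here $C$ is unchanged.*

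*(c) $\xi_i(t+1)=\sum_qa_i^q(t)P_\Omega\big(\xi_q(t)-\alpha(t)g_q(t)\big)$. Here $9$ becomes $25$ and $B$ becomes $B+1$.*

*Proof.* (a) The lemmas and Theorem 1 are unaffected. Replace $\xi_i(t)$ by $z_i(t)$ on the left of (7) and (8). Since $z_i(t)$ lies in the convex hull of the block's iterates, (7) and the Lipschitz estimate still hold. By (10),

$$\frac\sigma2\|z_i(t)-\xi^*\|^2\ge\frac\sigma2\|\xi_i(t)-\xi^*\|^2-2G\delta_s .$$

So (8) loses a further $2MG\delta_s$. The proof continues with $\Gamma_s=\gamma_s+4MBG$, for which $\mathbb E\Gamma_s^2\le(5MBG)^2$.

(b) The last sum in Lemma 1 becomes $\sum_q\langle g_q(t),\,u-\sum_ia_i^q(t)\xi_i(t+1)\rangle$. Each point $\sum_ia_i^q(t)\xi_i(t+1)$ lies in the same convex hull, so (4) and (7) are unchanged.

(c) Set $\eta_i(1)=\xi_i(1)$ and $\eta_i(t+1)=P_\Omega(\xi_i(t)-\alpha(t)g_i(t))$. Then $\eta$ follows variant (a) with the matrices $I,A(1),A(2),\dots$, which satisfy Assumption 1 with period $B+1$. Each $\xi_i(t)$ is a convex combination of the $\eta_q(t)$, so $e(t)$ and $d(t)$ are no larger for $\xi$ than for $\eta$. ∎

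Variant (c) is the Euclidean case of Algorithm 1 in [8].

**Remark 4 (projecting onto $\Omega$ only at the end).** Suppose the iteration runs on a larger compact convex set $\Omega'$ on which Assumption 2 holds, and that $\Omega$ contains a ball of radius $r>0$ about $\xi^*$. Then $\xi^*$ also minimizes $F$ on $\Omega'$, so Theorem 2 bounds the error of $\hat\xi=\hat\xi_i(T)$. Moreover,

$$\operatorname{dist}(\hat\xi,\Omega)\le\big(\|\hat\xi-\xi^*\|-r\big)_+\le\frac{\|\hat\xi-\xi^*\|^2}{4r}\le\frac{F(\hat\xi)-F^*}{2rM\sigma}.$$

Since $F$ is $MG$-Lipschitz, the final projection multiplies the error by at most $1+G/(2r\sigma)$.

### 4.2 Scalability

Consider the proof in [8] with the usual mixing rate $(1-v/(4M^2))^{1/B}$ from [9]. It gives $\ln T$ a coefficient of order $M^4BG^2/(v\sigma)$ in the objective error. The constant $C$ is smaller by a factor of order $M$, but larger by a factor of order $B$. The extra $B$ disappears if Lemma 2 is replaced by an adaptation of the sorting argument of [10].

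**Proposition 2.** *Under Assumptions 1 and 2, the right side of (5) for Algorithm 1 may be replaced by $15M^3BG^2(1+\ln T)/(v\sigma)$.*

*Proof.* Put $\varepsilon=\alpha(s)\gamma_s$. We claim that

$$\delta_s\le2M\varepsilon+\Big(\frac{2M}{v}\sum_{t\in I_s}D(t)\Big)^{1/2}. \tag{11}$$

Project the iterates onto a line along which the diameter $\delta_s$ is attained. Call the resulting numbers $\pi_i(t)$, and label the agents so that $\pi_1(s)\le\dots\le\pi_M(s)$.

We have $\|\xi_i(t+1)-z_i(t)\|\le\alpha(t)\|g_i(t)\|$. So, during the block, as long as a group of agents hears nobody outside it, its values stay within $\varepsilon$ of the interval they spanned at time $s$. Applied to all agents, this gives $\delta_s\le\pi_M(s)-\pi_1(s)+2\varepsilon$.

For each $j<M$, take the first $t\in I_s$ at which some link $(q,i)$ joins $\{1,\dots,j\}$ and its complement, in either direction. The interval between $\pi_q(t)$ and $\pi_i(t)$ then contains $[\pi_j(s)+\varepsilon,\ \pi_{j+1}(s)-\varepsilon]$, which may be empty. It is covered by the projections of two edges of the graph in Lemma 2, namely those joining $(i,t+1)$ to $(q,t)$ and to $(i,t)$.

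Thus at most $2(M-1)$ distinct edges cover $[\pi_1(s),\pi_M(s)]$, apart from a set of length at most $2(M-1)\varepsilon$. Their total length is at least $\delta_s-2M\varepsilon$, and Cauchy–Schwarz gives (11).

By (11) and completion of the square, the last bracket in (9) is at most

$$\alpha(s)\big(2M\gamma_s\Gamma_s+M\Gamma_s^2/v\big).$$

Since $v\le1$, its expectation is at most $15M^3B^2G^2/(v\sigma s)$. Use this for $s>1$, where $\sum_{1<s\le T}B/s\le\ln T$. For $s=1$, (10) bounds the expectation of the bracket by $6MBG^2/\sigma$. Summing (9) finishes the proof. ∎

## 5 Conclusions

Under Assumptions 1 and 2, the $O(\ln T/T)$ rate follows from the projection inequality, a path in a connected graph, and the completion of a square. The squared distance lost in each update pays for the disagreement between agents, up to a remainder of the order of the step size. The rate therefore needs no separate analysis of how fast the network mixes.
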